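# Deciding When Predicate Invention Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate invention is necessary when no finite program over the given vocabulary defines the target relation. We study this question for function-free programs that must be correct for every choice of background facts, with no bound on the number or length of clauses.

We prove that necessity is decidable for unary targets definable both by a function-free program and in monadic second order logic. For such targets of any arity, one can compute all minimal sets of new predicates for monadic programs, and for guarded programs up to any given arity. The meanings of the new predicates can be taken from a finite, computable list. With unrestricted clauses the condition on the arity is sharp. For binary targets, even those given by monadic programs, necessity is $\Pi^0_2$-complete and so cannot be decided even in the limit.

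**Keywords:** Inductive Logic Programming, Bias Shift, Predicate Invention, Datalog, Regular Cost Functions.

## 1. Introduction

A system for *Inductive Logic Programming (ILP)* tries to define a target relation from the predicates it has been given. When these do not suffice, *predicate invention (PI)* adds new ones. When to invent, and what to invent, are long-standing difficulties of the field (Stahl, 1993; Cropper & Dumančić, 2022).

Stahl (1995) made the first question precise as the *bias shift problem*: does the current hypothesis language contain a solution? She asked for languages in which PI can help and this problem is decidable. In Horn logic with functors PI helps, but the problem is undecidable. In function-free Horn logic with fixed background knowledge the problem is decidable, but PI does not help. Her positive cases are languages with finitely many hypotheses. She remarked that PI regains its use if one function-free definition has to serve for *changing* background knowledge, and left that case untreated.

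This is the case we study. The hypothesis language is infinite, so a failed search shows nothing: longer clauses or a less obvious recursion might still succeed. We take a definition of the target as given, for instance one found by a learner that invents freely, and ask how much invention the target itself requires. We call a target *regular* if it is definable both by a function-free program and in monadic second order logic. Our results are as follows.

1. For a regular target there is a finite, computable list of candidate meanings for new predicates of each arity. It accounts for every solution (Theorem 2).
2. The bias shift problem is decidable for regular targets in a family of infinite languages that includes the monadic and the guarded programs over any vocabulary (Theorem 3). Hence the necessity of PI is decidable for unary regular targets, and minimal vocabularies are computable. Necessity is also decidable for binary targets defined by regular paths (Theorem 4).
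3. For binary regular targets in general, necessity is $\Pi^0_2$-complete (Theorem 5).

The closest earlier decidability results concern *boundedness*, the question whether recursion can be eliminated. It is undecidable for function-free programs (Gaifman et al., 1993) and decidable for monadic and guarded ones (Cosmadakis et al., 1988; Blumensath et al., 2014; Benedikt et al., 2015). For a target of arity zero, boundedness is exactly the statement that PI is unnecessary. In our general problem recursion remains, and both the clauses and the meanings of their predicates are unknown. On words, Hashiguchi (1991) showed how to compute the least number of states of an automaton whose transitions carry words. We obtain the corresponding result for branching recursion over arbitrary relational structures. Bodirsky et al. (2021) studied the class we call regular and proved that canonical programs exist once the number of variables per clause is fixed. We decide whether *any* such number suffices for a prescribed vocabulary.

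We borrow two ideas. Describing an auxiliary symbol by the contexts in which it may be used goes back to Conway (1971), and underlies the syntactic concept lattice of Clark (2015). The existence of a bound on clause length is decided by the theorem of Colcombet and Löding (2010).

Section 2 gives the definitions and recalls that theorem. Section 3 constructs the candidates. Sections 4 and 5 prove decidability and undecidability, and Section 6 draws the consequences for learning.

## 2. Definitions

Let $P$ be a finite set of background predicates. A *background* $B$ is a finite set of elements with a set of $P$-facts about them. Clauses are definite and contain neither functors nor constants. Their variables range over the elements of $B$. The body of a clause is a set of atoms, whose size is the *length* of the clause.

A *vocabulary* $V$ is a finite set of predicates disjoint from $P$. A *program* $H$ over $V$ is a finite set of clauses with head predicates in $V$ and body predicates in $P\cup V$. We write $H(B)$ for the set of $V$-facts that $H$ derives from $B$. A homomorphism $B\to B'$ maps $H(B)$ into $H(B')$.

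A *target* is a predicate $q$ with a program $\Pi$, which may use auxiliary predicates. The fact $q(\bar a)$ is *true* in $B$ if it belongs to $\Pi(B)$. A program is *complete* if it derives all true $q$-facts in every background, and *consistent* if it derives no other $q$-facts. A *solution* is a complete and consistent program.

**Definition.** Given a target $q$, a vocabulary $V\ni q$ and a set $S$ of allowed clauses over $V$, the *bias shift problem* asks whether there is a solution $H\subseteq S$. PI is *necessary* for $q$ if there is no solution over $V=\{q\}$ when all clauses are allowed.

*Example:* Stahl (1995) suggests inventing *ancestor* in order to define *male_ancestor* over changing family trees. This is natural, but not necessary:

$$\begin{aligned}
male\_ancestor(X,Y)&\leftarrow male(X),\ parent(X,Y)\\
male\_ancestor(X,Y)&\leftarrow male\_ancestor(X,Z),\ parent(Z,Y).
\end{aligned}$$

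In contrast, let $q(X)$ say that $X$ is female and has a male proper ancestor. Take a long line of descent in which only the first person is recorded as male and only the last as female. There is one true $q$-fact, so a solution over $\{q\}$ must derive it from background facts in one step. A consistent clause doing so must use the whole line. Hence PI is necessary. $\square$

A program is *monadic* if all predicates of $V$ occurring in its bodies have arity at most one. A clause is *guarded* if its head has at most one distinct variable, or if all its head variables occur together in a $P$-atom of its body. In database theory such clauses are called frontier-guarded. Likewise, a fact is *guarded in* $B$ if it has at most one distinct argument or all its arguments occur together in a fact of $B$.

By *MSO* we mean monadic second order logic with quantification over sets of elements and sets of facts.

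**Definition.** A *regular target* is given by a program $\Pi$ together with an MSO formula $\varphi(\bar x)$ that defines the true $q$-facts in every background.

Monadic and guarded programs define regular targets, and $\varphi$ can be computed from them. Indeed, all derived facts used in clause bodies are guarded. A set of guarded facts can be coded by a fixed number of sets of elements and background facts, so MSO can describe the least model.

We use three standard facts. For the first two, see Courcelle and Engelfriet (2012).

- **Translation.** Suppose one structure is obtained from another by an MSO transduction, that is, by taking a fixed number of copies, defining relations in MSO, and factoring by an MSO-definable equivalence. Then MSO properties of the result translate effectively into MSO properties of the original.
- **Composition.** There are finitely many MSO theories of quantifier rank $d$, and a finite list of sentences describing them can be computed. The rank $d$ theory of a disjoint union is determined by those of its parts.
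- **Unfolding.** Suppose the clauses of $\Pi$ have at most $w$ variables. Then each fact in $\Pi(B)$ is the image, under a homomorphism $E\to B$, of a fact in $\Pi(E)$ for some $E$ of treewidth at most $w$. To obtain $E$, take a proof tree and use fresh copies of the elements at each clause application, sharing only those of the head with the parent application.

A *cost sentence* $\Phi(N)$ is an MSO sentence that may also contain atoms $|D|\le N$, where $D$ is a set variable. These atoms must occur positively.

**THEOREM 1** (Colcombet & Löding, 2010). *Given a cost sentence $\Phi(N)$ and a number $w$, it is decidable whether there is an $n$ such that $\Phi(n)$ holds in all finite structures of treewidth at most $w$.*

The published theorem is about finite trees. The form above follows by the usual tree coding of structures of bounded treewidth. Each element and each fact is represented by one node, so cardinalities are preserved. For sentences without $N$, the statement is the decidability of MSO on bounded treewidth.

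## 3. Candidates for New Predicates

Fix a regular target $q$. An invented predicate could have any of infinitely many meanings. We show that finitely many suffice for each arity.

### 3.1. Pieces and Contexts

An *$l$-piece* $A=(B,\bar b)$ is a background with an $l$-tuple of elements, its *ports*. Ports may coincide, and homomorphisms of pieces must preserve the tuple of ports. An *$l$-context* is defined in the same way, but may also contain facts of a new predicate $ans$ of the same arity as $q$.

The structure $C\oplus A$ is the disjoint union of the context $C$ and the piece $A$, with corresponding ports identified. We say that $C$ *accepts* $A$ if some tuple of $C\oplus A$ satisfies both $ans$ and $q$. Acceptance is preserved by homomorphisms of either argument. Two pieces are *equivalent* if the same contexts accept them, and two contexts are equivalent if they accept the same pieces.

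That there are finitely many classes follows from composition, as in Bodirsky et al. (2021). Finding representatives takes a further argument, because satisfiability of MSO on finite structures is undecidable.

**LEMMA 1** *For each $l$, one can compute a finite set $\mathcal A_l$ of pieces and a finite set $\mathcal C_l$ of contexts that meet every equivalence class.*

**Proof:** By translation, acceptance is an MSO property of the disjoint union of $C$ and $A$. Let $d$ be its rank. By composition, pieces with the same rank $d$ theory are equivalent, and so are contexts.

Add the clause $goal\leftarrow ans(\bar X),q(\bar X)$ to $\Pi$, and let $w$ bound the number of variables per clause. We show that every piece $A$ is equivalent to one of treewidth at most $w+l$.

Let $C$ accept $A$. Unfolding gives a homomorphism $h:E\to C\oplus A$, where $E$ has treewidth at most $w$ and $goal$ is derived in $E$. Call an element of $E$ *inner* if $h$ maps it to an element of $A$ that is not a port. Form a piece $A_C$ from the ports of $A$ and the inner elements. Whenever a fact $f$ of $E$ is mapped to the image of a fact of $A$, choose such a fact $f'$ of $A$. Replace each argument of $f$ that is not inner by the corresponding argument of $f'$, which is a port, and put the result into $A_C$.

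There is a homomorphism $A_C\to A$, given by $h$ on inner elements. There is also a homomorphism $E\to C\oplus A_C$, given by the identity on inner elements and by $h$ elsewhere. Hence $C$ accepts $A_C$. With its ports removed, $A_C$ has treewidth at most $w$.

Choose one context $C$ from each class that accepts $A$. Let $A'$ consist of the ports of $A$ and the pieces $A_C$, made disjoint outside the ports. It has treewidth at most $w+l$ and is accepted by every context that accepts $A$. The converse holds because $A'\to A$. The same argument applies to contexts, with the roles of the two sides exchanged.

Finally, decide for each rank $d$ theory whether it has a model of treewidth at most $w+l$. If it does, find one by enumeration. These models are the required representatives. ■

### 3.2. Interpretations

**Definition.** An $l$-ary *candidate* is a subset of $\mathcal C_l$. It *holds* of a piece $(B,\bar b)$ if all its members accept that piece. We identify candidates that hold of the same pieces.

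Candidates are preserved by homomorphisms and do not distinguish equivalent pieces. The target itself is a candidate. It is given by the representative of the context $C_q$ that has distinct ports $\bar c$ and the single fact $ans(\bar c)$.

*Example:* For the unary target of Section 2, take the context with port $b$ and facts $parent(b,c)$, $female(c)$, $ans(c)$. It accepts the pieces whose port is male or has a male ancestor. This is the predicate one would invent. $\square$

An *interpretation* $I$ assigns to each predicate of $V$ a candidate of the same arity, and assigns the target to $q$. There are finitely many interpretations. Let $I(B)$ be the set of facts $r(\bar b)$ such that $I(r)$ holds of $(B,\bar b)$. A clause is *$I$-valid* if it is true in $B\cup I(B)$ for every $B$. A program $H$ of $I$-valid clauses satisfies $H(B)\subseteq I(B)$ and is therefore consistent.

**THEOREM 2** *For every solution $H$ over $V$, there is an interpretation $I$ such that all clauses of $H$ are $I$-valid.*

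**Proof:** Call $(B,\bar b)$ a *witness* for $r$ if $r(\bar b)\in H(B)$. Let $I(r)$ consist of the representative contexts that accept all witnesses for $r$. Since $H$ is a solution, the witnesses for $q$ are the pieces of which $q$ is true. The candidate $I(q)$ holds of all of them and contains the representative of $C_q$. So $I(q)$ is the target.

Take a clause of $H$ and an assignment that makes its body true in $B\cup I(B)$. Let $r_0(\bar b_0)$ be the instantiated head and $r_1(\bar b_1),\dots,r_m(\bar b_m)$ the instantiated $V$-atoms of the body. For pieces $A_1,\dots,A_m$, let $B[A_1,\dots,A_m]$ be obtained from $(B,\bar b_0)$ by adding a disjoint copy of each $A_i$ and identifying its ports with $\bar b_i$.

Fix $C\in I(r_0)$. We show by induction on $i$ that $C$ accepts

$$B[(B,\bar b_1),\dots,(B,\bar b_i),A_{i+1},\dots,A_m]$$

whenever $A_{i+1},\dots,A_m$ are witnesses for $r_{i+1},\dots,r_m$.

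For $i=0$, the clause shows that this piece is a witness for $r_0$, so $C$ accepts it. For the step from $i-1$ to $i$, fix $A_{i+1},\dots,A_m$ and leave position $i$ empty. Together with $C$, the rest forms a context whose ports are the images of $\bar b_i$. By the induction hypothesis it accepts every witness for $r_i$. It is thus equivalent to a member of $I(r_i)$, and so accepts $(B,\bar b_i)$.

For $i=m$, folding all the copies of $B$ onto $B$ gives a homomorphism to $(B,\bar b_0)$. Hence $C$ accepts $(B,\bar b_0)$. As $C$ was arbitrary, $r_0(\bar b_0)\in I(B)$. ■

### 3.3. Valid Clauses

We regard a clause as a structure. Its elements are the variables, its facts are the body atoms, and the head predicate and head tuple are distinguished.

**LEMMA 2** *For each interpretation $I$, one can compute an MSO sentence that defines the $I$-valid clauses.*

**Proof:** Let $c$ have head $r_0(\bar X_0)$ and $V$-atoms $r_1(\bar X_1),\dots,r_m(\bar X_m)$ in its body. Form a piece from its variables and $P$-atoms, with ports $\bar X_0$. Let $c[A_1,\dots,A_m]$ result from attaching each $A_i$ at $\bar X_i$. We claim that $c$ is $I$-valid if and only if:

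> $I(r_0)$ holds of $c[A_1,\dots,A_m]$ whenever each $A_i$ is a representative piece of which $I(r_i)$ holds.

'$\Rightarrow$': Candidates are preserved by homomorphisms, so the body of $c$ is true in $c[A_1,\dots,A_m]$ under $I$. Hence the head is true.

'$\Leftarrow$': Let an assignment make the body true in $B\cup I(B)$, sending $\bar X_i$ to $\bar b_i$. Choose representatives $A_i$ equivalent to $(B,\bar b_i)$. Each $C\in I(r_0)$ accepts $c[A_1,\dots,A_m]$. Replacing the $A_i$ by $(B,\bar b_i)$ one at a time preserves acceptance. The resulting piece maps homomorphically to $(B,\bar b_0)$, so $C$ accepts $(B,\bar b_0)$.

A choice of the $A_i$ is a colouring of the $V$-atoms with a fixed finite set of colours, over which MSO can quantify. For each $C\in I(r_0)$, the structure $C\oplus c[A_1,\dots,A_m]$ is obtained from the coloured clause by a transduction. It adds $C$ and boundedly many elements and facts per atom, and then factors by the equivalence generated by the identifications of ports. The claim now gives the sentence by translation. ■

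## 4. Decidability of the Bias Shift Problem

### 4.1. Decidability for Monadic and Guarded Languages

**Definition.** A set $S$ of clauses over $V$ is *tame* if:

1. it is defined by a given MSO sentence;
2. it is closed under identification of variables;
3. for a given $V_0\subseteq V$, its bodies use only predicates from $P\cup V_0$, and its clauses with head predicate in $V_0$ are guarded.

The set of all clauses is tame if all predicates of $V$ have arity at most one. For any $V$, the guarded clauses form a tame set, and so do the clauses permitted in monadic programs. Tameness is preserved by the usual further restrictions to connected, generative or linear clauses.

**THEOREM 3** *The bias shift problem is decidable for regular targets, arbitrary vocabularies and tame sets of clauses. If a solution exists, one can compute a solution whose longest clause is as short as possible.*

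**Proof:** Let $H^I_n$ be the set of $I$-valid clauses of $S$ of length at most $n$. Up to renaming of variables it is finite, and by Lemma 2 it is computable. It is consistent. By Theorem 2, every solution in $S$ with clauses of length at most $n$ is contained in some $H^I_n$. It therefore suffices to decide, for each of the finitely many $I$, whether some $H^I_n$ is complete.

Let $w$ bound the number of variables per clause of $\Pi$. By unfolding, a program that derives all true $q$-facts in backgrounds of treewidth at most $w$ is complete. The bound $w$ does not depend on $n$.

Let $B^+$ be $B$ together with all $V_0$-facts guarded in $B$. It has the same treewidth as $B$, and the structures of this form are MSO-definable. For a set $F$ of $V_0$-facts of $B^+$ and an atom $\gamma$ over the elements of $B$, let $Step_N(F,\gamma)$ say:

> There is a set $D\subseteq B\cup F$ of facts with $|D|\le N$ such that $\gamma\leftarrow D$, with its elements read as variables, is an $I$-valid clause of $S$.

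By Lemma 2 and condition 1, this is an MSO formula apart from one positive occurrence of $|D|\le N$. Both $S$ and $I$-validity are closed under identification of variables. Hence $Step_n(F,\gamma)$ holds exactly if $\gamma$ follows from $B\cup F$ by one application of a clause of $H^I_n$.

By condition 3, the $V_0$-facts of $H^I_n(B)$ lie in $B^+$, and they are the only derived facts used in bodies. They form the least set of $V_0$-facts closed under $Step_n$. Consequently, $q(\bar a)\in H^I_n(B)$ if and only if

$$\forall F\ \big(\,Step_n(F,q(\bar a))\ \vee\ \exists\gamma\,(\gamma\notin F\wedge Step_n(F,\gamma))\,\big). \tag{$*$}$$

Here $\gamma$ ranges over the $V_0$-facts of $B^+$, and $F$ over sets of them. The second disjunct says that $F$ is not closed, so $(*)$ says that every closed set yields $q(\bar a)$ in one step.

Both occurrences of $Step$ in $(*)$ are positive. The following is therefore a cost sentence $\Phi_I(N)$: "if the structure has the form $B^+$, then every tuple satisfying $\varphi$ in $B$ satisfies $(*)$ with $N$ in place of $n$". The program $H^I_n$ is complete exactly if $\Phi_I(n)$ holds in all structures of treewidth at most $w$. Theorem 1 decides whether such an $n$ exists.

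For fixed $n$, the sentence $\Phi_I(n)$ can be written in MSO. So if a solution exists, we can find the least successful $n$ over all $I$ and output $H^I_n$. ■

Call a vocabulary *minimal* if it admits a solution and no proper subset containing $q$ does.

**COROLLARY 1** *Let $q$ be a regular target.*

*(a) If $q$ has arity at most one, it is decidable whether PI is necessary for $q$.*

*(b) For $q$ of any arity, it is decidable whether a monadic solution exists. All its minimal vocabularies can be computed up to renaming, and hence so can the least number of new predicates.*

*(c) For each $l$, the same holds for guarded solutions whose new predicates have arity at most $l$.*

**Proof:** Part (a) is Theorem 3 for $V=\{q\}$. In (b), new predicates of arity above one occur in no body and can be dropped.

For (b) and (c), take a solution and the interpretation $I$ of Theorem 2. If two new predicates receive the same candidate, rename one to the other. The clauses remain $I$-valid, the program remains monadic or guarded, and every derivation survives the renaming. So a minimal vocabulary has at most $2^{|\mathcal C_i|}$ new predicates of each arity $i$. Apply Theorem 3 to the finitely many vocabularies within these bounds. ■

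### 4.2. Decidability for Path Targets

The solution for *male_ancestor* in Section 2 is not guarded. Targets of this kind can be handled separately.

Let $P$ consist of unary and binary predicates, and let $L\subseteq P^*$ be a regular language. The *path target* of $L$ is true of $(a,b)$ if some walk from $a$ to $b$ spells a word of $L$. A binary letter moves forward along a fact, and a unary letter tests the current element. Path targets are regular.

**THEOREM 4** *It is decidable whether PI is necessary for a path target.*

**Proof:** For $V=\{q\}$ there is only one interpretation, so we simply speak of valid clauses. We test validity with a construction of Calvanese et al. (2000).

Take an automaton for $L$ without empty transitions. Let $B_L$ be the background whose elements are the sets of states. It contains $p(R,R')$ if all $p$-successors of states in $R$ lie in $R'$, and $p(R)$ if they lie in $R$. Suppose $q(a,b)$ is false in $B$. Map each element to the set of states reached by walks to it from $a$. This is a homomorphism $B\to B_L$. The image of $a$ contains the initial states and the image of $b$ contains no final state, so $q$ is false of the images. Thus a clause is valid if and only if it is true in $B_L$ with its true $q$-facts.

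A *chain* has elements $a_0,\dots,a_m$, exactly one binary fact from $a_{i-1}$ to $a_i$ for each $i$, and any unary facts. Let $Y$ be a set of its elements containing $a_0$ and $a_m$. Let $c_Y$ be the clause with head $q(a_0,a_m)$ whose body consists of all background facts and all other true $q$-facts on $Y$. We claim that PI is unnecessary if and only if, for some $n$, every chain in which $q(a_0,a_m)$ is true has a valid $c_Y$ with $|Y|\le n$.

'$\Rightarrow$': The clauses of a solution over $\{q\}$ are valid. Let $Y$ consist of the elements used in the first clause application that derives $q(a_0,a_m)$.

'$\Leftarrow$': Let $H$ consist of all valid clauses with at most $n$ variables. Every other true fact $q(a_i,a_j)$ of a chain has $i\le j$ and is true in the shorter chain $a_i,\dots,a_j$. By induction on $m$, the program $H$ derives $q(a_0,a_m)$ whenever it is true. Every true fact in any background is a homomorphic image of such a fact, so $H$ is complete.

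Validity of $c_Y$ is an MSO property of the chain and $Y$, since it quantifies only over colourings of $Y$ by elements of $B_L$. Chains are MSO-definable and have treewidth at most one, so Theorem 1 applies. ■

## 5. Undecidability of the Bias Shift Problem

A solution over $\{q\}$ has little room for computation, because it must derive all the true facts and nothing else. For a regular target, this final result is MSO-definable. The *order* in which the facts can be derived is not so constrained, and we encode a computation in it.

**THEOREM 5** *For each $k\ge2$, the set of monadic programs with a $k$-ary target for which PI is necessary is $\Pi^0_2$-complete.*

PI is necessary if and only if, for every $H$ over $\{q\}$, some background separates $H$ from $\Pi$. This is a $\Pi^0_2$ condition.

For hardness it suffices to treat $k=2$. A binary target gives a $k$-ary one by repeating the second argument. A solution for the latter becomes one for the former by unifying arguments $2,\dots,k$ of every target atom.

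We reduce from the $\Pi^0_2$-complete question whether a deterministic Turing machine $M$ accepts infinitely many inputs (Rogers, 1967).

### 5.1. The Target

A *two-tape automaton* $T$ over $\Gamma$ has an initial state $p_0$, a set of final states, and transitions $(p,a,b,p')$ with $a,b\in\Gamma_\varepsilon=\Gamma\cup\{\varepsilon\}$. Such a transition reads $a$ from the left tape and $b$ from the right tape. Call a word $u$ *bad* if $T$ rejects some pair $(u,v)$. From $M$ we can compute a $T$ with these properties:

(i) For every $u$, some pair $(u,v)$ is accepted.

(ii) There are infinitely many bad words if and only if $M$ accepts infinitely many inputs.

(iii) The state determines the parity of the number of letters read from the right tape.

This is the classical method of invalid computations (Hartmanis, 1967). Code each accepting run uniquely as a list of configurations. Let $T$ accept $(u,v)$ if $u\ne v$, if $u$ lacks the regular format of such a list, or if for some $i$ the $(i+1)$st configuration of $v$ is not the successor of the $i$th configuration of $u$. The last condition is checked by reading the two configurations side by side. The rejected pairs are then the pairs $(u,u)$ in which $u$ codes an accepting run. A parity bit in the state gives (iii).

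Let $J=\Gamma\cup\{\varepsilon,\bot,s_0,s_1,s_2\}$ be a set of *values*, of which $s_0,s_1,s_2$ are the *start values*. Put $j\cdot\varepsilon=j$, and for $b\in\Gamma$ put

$$s_0\cdot b=s_2\cdot b=s_1,\qquad s_1\cdot b=s_2,\qquad b\cdot b=\varepsilon,\qquad j\cdot b=\bot\ \text{ in all other cases.}$$

Extend this action to words. Then $j\cdot t=\varepsilon$ exactly if $j\in\Gamma_\varepsilon$ and the word $t$ equals $j$. Start values arise only from start values.

The background predicates are:

- the unary *sorts* $hub$, $left$, $right$ and $key_j$ for $j\in J$;
- the unary predicates $mark_j$ for $j\in J$;
- the binary predicates $next_a$ ($a\in\Gamma$), $edge_b$ ($b\in\Gamma_\varepsilon$), $tag_p$ ($p$ a state), $end$ and $owns$.

Every clause below tacitly contains a sort atom for each of its variables. Variables named $Z$, $X$, $Y$ and $K_j$ have sorts $hub$, $left$, $right$ and $key_j$. A variable $U$ may be left or right, $K$ may have any key sort, and $W$ may have any sort. A displayed clause stands for all its variants. We use the following abbreviations, whose other variables are new at each use.

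| Abbreviation | Atoms |
|---|---|
| $full(Z)$ | $tag_p(Z,X_p)$ for all states $p$ |
| $keys(Z)$ | $owns(Z,K_j)$ for all $j\in J$ |
| $move_b(Y,Y')$ | $edge_b(Y,Y')$ |
| $move_b(X,X')$ | $tag_p(Z,X),\ next_a(Z,Z'),\ tag_{p'}(Z',X')$ for some transition $(p,a,b,p')$; if $a=\varepsilon$, omit $next$ and put $Z'=Z$ |
| $exit(K,X,Y)$ | $owns(Z,K),\ tag_p(Z,X),\ end(Z,Y)$ for some final $p$ |
| $ready$ | $ok(Z),\ tag_{p_0}(Z,X),\ mark_{s_0}(X)$ |

The monadic program $\Pi$ is

$$\begin{array}{rl}
(1)& ok(Y)\leftarrow mark_{s_0}(Y)\\
(2)& ok(Y')\leftarrow ok(Y),\ move_b(Y,Y')\\
(3)& ok(Z)\leftarrow full(Z),\ keys(Z),\ end(Z,Y),\ ok(Y)\\
(4)& ok(Z)\leftarrow full(Z),\ next_a(Z,Z'),\ ok(Z')\\
(5)& val_j(U)\leftarrow mark_j(U)\\
(6)& val_{j\cdot b}(U')\leftarrow val_j(U),\ move_b(U,U')\\
(7)& open(K)\leftarrow ready,\ exit(K,X,Y),\ val_j(X),\ val_j(Y)\\
(8)& open(K)\leftarrow ready,\ exit(K,X,Y),\ val_{s_i}(X)\\
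(9)& q(Y,Y)\leftarrow ok(Y)\qquad q(Z,Z)\leftarrow ok(Z)\qquad q(K,K)\leftarrow open(K)\\
(10)& q(X,Y)\leftarrow ready,\ val_j(X),\ val_j(Y)\\
(11)& q(U,K_j)\leftarrow val_j(U),\ open(K_j)\\
(12)& q(W,W')\leftarrow \sigma(W''),\ \sigma'(W'')\qquad\text{for distinct sorts }\sigma,\sigma'.
\end{array}$$

A path of hubs carries the left word, its tags are the possible states of $T$, and a path of right elements carries the right word. By (11), open keys allow the predicates $val_j$ to be stored in $q$. The condition $ready$ guarantees that open keys exist, but does not say which keys they are. A program without new predicates has to locate them by running $T$.

### 5.2. Finitely Many Bad Words

**LEMMA 3** *If there are finitely many bad words, PI is unnecessary for $q$.*

**Proof:** By (i), there is a $\rho$ such that every bad $u$ is the left word of an accepting run with at most $\rho$ transitions.

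Translate clauses (1)–(8), (10) and (12) as follows.

- Replace $ok(W)$ and $open(W)$ by $q(W,W)$, also inside $ready$.
- Replace a body atom $val_j(U)$ by $q(U,K_j)$, with a new variable $K_j$.
- Replace a head $val_j(U)$ by $q(U,K_j)$, with a new variable $K_j$, and add $q(K_j,K_j)$ to the body.

Let $H$ consist of the translated clauses and

$$\begin{array}{rl}
(a)& q(X,Y)\leftarrow ready,\ mark_{s_0}(X),\ mark_{s_0}(Y)\\
(b)& q(X',Y)\leftarrow q(X,Y),\ move_\varepsilon(X,X')\\
   & q(X,Y')\leftarrow q(X,Y),\ move_\varepsilon(Y,Y')\\
(c)& q(X',Y')\leftarrow q(X,Y),\ move_b(X,X'),\ move_b(Y,Y')\qquad(b\in\Gamma)\\
(d)& q(K,K)\leftarrow exit(K,X,Y),\ q(X,Y)\\
(e)& q(K,K)\leftarrow ready,\ mark_{s_0}(X_0),\ move_{b_1}(X_0,X_1),\dots,\\
   & \qquad\qquad\quad move_{b_r}(X_{r-1},X_r),\ exit(K,X_r,Y)\qquad(0\le r\le\rho),
\end{array}$$

again with $ready$ translated.

If some element has two sorts, both programs derive $q$ for exactly the pairs of sorted elements. So assume that no element has two sorts. The sorts of the arguments of a true $q$-fact then determine which of (9)–(11) produced it. Reading each $q$-atom accordingly, the translated clauses follow from their originals, and (a)–(e) follow from (5)–(8) and (10). Hence $H$ is consistent.

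The translations of (1)–(4) derive all $q$-facts that stand for $ok$-facts. If $ready$ fails, there are no other true $q$-facts.

If $ready$ holds, there is a walk of full hubs $z_0,\dots,z_m$ spelling a word $u$, and a $p_0$-tag of $z_0$ is marked $s_0$. The hub $z_m$ owns keys of all sorts. It is joined by $end$ to the last element of a right walk, which starts at a mark $s_0$ and spells a word $v$. Choose a tag for each state at each position of the hub walk, including the marked tag at $z_0$. If $T$ accepts $(u,v)$, then (a)–(c) follow an accepting run through these tags, and (d) applies. Otherwise $u$ is bad, and (e) applies. In both cases, $H$ derives $q(k,k)$ for a key $k$ of each sort.

Induction on (5) and (6) now shows that if $\Pi$ derives $val_j(e)$, then $H$ derives $q(e,k)$ for every $k$ of sort $key_j$ with $q(k,k)\in H(B)$. The translations of (7), (8) and (10) therefore yield all true facts $q(k,k)$ and $q(x,y)$. The facts produced by (11) follow as well. So $H$ is complete. ■

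### 5.3. Infinitely Many Bad Words

**LEMMA 4** *If there are infinitely many bad words, PI is necessary for $q$.*

**Proof:** Suppose $H$ is a solution over $\{q\}$ with clauses of length at most $n$. Choose a rejected pair $(u,v)$ with $m=|u|>n$. Let $B$ consist of the following elements, each with exactly one sort:

- a $next$-path of hubs $z_0,\dots,z_m$ spelling $u$, with one $p$-tag $x_{i,p}$ of $z_i$ for each $i$ and $p$;
- an $edge$-path of right elements $y_0,\dots,y_r$ spelling $v$, in which each letter is preceded by $n+1$ edges labelled $\varepsilon$;
- one key of each sort, owned by $z_m$.

Add $end(z_m,y_r)$, and mark $x_{0,p_0}$ and $y_0$ with $s_0$. Then $ready$ holds. By (i) and (8), $q(k,k)$ is true for each key $k$.

Let $v_y$ be the word spelled from $y_0$ to $y$. Call a pair $(x,y)$ *reachable* if some sequence of moves from $x_{0,p_0}$ to $x$ spells $v_y$. Since $(u,v)$ is rejected, no pair $(x_{m,p},y_r)$ with $p$ final is reachable.

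Let $F$ consist of the facts $q(z_i,z_i)$ and $q(y_i,y_i)$, and the facts $q(x,y)$ for reachable pairs. We show that $H(B)\subseteq F$, which contradicts completeness.

Otherwise, consider the first derived fact $\gamma\notin F$. It comes from a clause instance $\gamma\leftarrow D$ with $D\subseteq B\cup F$ and $|D|\le n$. Since $\gamma$ is true in $B$, there are two cases.

- *Pair case:* $\gamma=q(x',y')$ for a pair that is not reachable.
- *Key case:* the second argument of $\gamma$ is a key. Here we put $y'=y_r$.

We construct a background $B'$ in which all facts of $D$ are true and $\gamma$ is false. By completeness, $H$ derives the $q$-facts of $D$ in $B'$. It then derives $\gamma$, contradicting consistency.

*Construction of $B'$.* Let $y'=y_i$.

1. If $i\le n$, put $h=0$. Otherwise one of the $n+1$ edges immediately preceding $y'$ is not in $D$. Delete it, and let $y_h$ be the element it entered. Add a new right path that starts at a mark $s_0$, consists of one or two edges labelled by letters, and ends in $y_h$. Its length determines whether it gives $y'$ the value $s_1$ or $s_2$. In the pair case, (iii) shows that $x'$ has at most one of these values in $B$, and we give $y'$ one that $x'$ does not have. In the key case either length will do.

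2. For $y\in\{y_h,\dots,y_i\}$, let $j(y)$ be the word spelled from $y$ to $y'$. This segment has at most $n$ edges, so $j(y)\in\Gamma_\varepsilon$. For the other right elements of $B$, put $j(y)=\bot$. For every reachable pair $(x,y)$, add $mark_{j(y)}$ to both $x$ and $y$.

3. In the key case only, choose a fact $next_a(z_g,z_{g+1})$ outside $D$. One exists because $m>n$. Add a disjoint copy of $B$, and redirect this fact to the copy of $z_{g+1}$.

No background fact of $D$ has been removed. All hubs and right elements of $B$ still satisfy $ok$, and $ready$ still holds. Step 2 gives every reachable pair a common value. So all facts of $F$, and hence of $D$, are true in $B'$. No element has two sorts.

*The values of $y'$.* Only the segment $y_h,\dots,y_i$ and the new path lead to $y'$. Each mark placed on the segment in step 2 gives $y'$ the value $\varepsilon$. The only other value of $y'$ is one start value. It is $s_0$ if $i\le n$, and otherwise the value chosen in step 1.

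*The values of a left element $x$ of $B$.* Every sequence of moves in $B'$ that ends in $x$ is a sequence of moves in $B$. So every start value of $x$ in $B'$ is already one in $B$. If $x$ has value $\varepsilon$, there is a reachable pair $(x^\circ,y)$ with $y$ in the segment, and a sequence of moves from $x^\circ$ to $x$ spelling $j(y)$. Since $v_y\,j(y)=v_{y'}$, the pair $(x,y')$ is then reachable.

In the pair case, it follows that $x'$ does not have value $\varepsilon$. If $i>n$, it does not have the start value of $y'$, by step 1. If $i\le n$, then $v_{y'}$ is empty, so the value $s_0$ at $x'$ would make $(x',y')$ reachable. Thus $x'$ and $y'$ have no common value, and $\gamma$ is false in $B'$.

In the key case, $exit(k,x,y)$ for a key $k$ of $B$ forces $y=y'$ and $x=x_{m,p}$ with $p$ final. By step 3, this $x$ has no start value. It does not have value $\varepsilon$ either, because $(x,y_r)$ is not reachable. So neither (7) nor (8) opens $k$, and $\gamma$ is false in $B'$. ■

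Lemmas 3 and 4, together with (ii), complete the proof of Theorem 5.

## 6. Capabilities of PI under Changing Background Knowledge

Table 1 collects the results. None of the languages in it bounds the number or length of clauses.

*Table 1.* The bias shift problem for changing background knowledge.

| Target | Clauses | Vocabulary | Existence of a solution |
|---|---|---|---|
| regular, arity at most 1 | all | any with arities at most 1 | decidable |
| regular, any arity | monadic or guarded | any | decidable |
| path target | all | $\{q\}$ | decidable |
| given by a monadic program, arity at least 2 | all | $\{q\}$ | $\Sigma^0_2$-complete |

The results also bear on learning from examples. Consider a computable learner that is given $P$ and receives all backgrounds one after another, each with its true $q$-facts. It *identifies* the target in the limit (Gold, 1967) if its sequence of hypotheses converges to a solution.

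**COROLLARY 2** *There is a learner that identifies every unary target of a monadic program and converges to a monadic solution with the fewest possible new predicates. No learner identifies every binary target of a monadic program and converges to a solution without new predicates whenever one exists.*

**Proof:** For the first statement, take the first monadic program in a fixed enumeration that agrees with the data so far, and minimize it by Corollary 1 and Theorem 3. Every incorrect program is eventually refuted, so the hypotheses converge.

For the second, the input of the learner can be computed from $\Pi$. Checking whether its current hypothesis uses a new predicate would decide the necessity of PI in the limit. The set of Theorem 5 would then be $\Delta^0_2$, which is impossible for a $\Pi^0_2$-complete set. ■

## 7. Conclusions

Stahl's two requirements, that PI can help and that the need for it can be decided, are compatible in infinite languages. For regular targets they are met by monadic and guarded programs, where one can also compute how many predicates are needed and construct their definitions. With unrestricted function-free clauses, the necessity of PI is decidable for regular targets of arity at most one and undecidable at every higher arity.

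We make no claim of efficiency, and the exact complexity for targets given by monadic programs remains open. So does the bias shift problem for unrestricted clauses with a prescribed set of new predicates, some of arity two or more. Theorem 2 still reduces that case to finitely many interpretations, but the derived facts need no longer be guarded, so the proof of Theorem 3 does not apply.

## References

Benedikt, M., ten Cate, B., Colcombet, T. & Vanden Boom, M. (2015). The complexity of boundedness for guarded logics. In *Proc. of LICS*.

Blumensath, A., Otto, M. & Weyer, M. (2014). Decidability results for the boundedness problem. *Logical Methods in Computer Science*, 10(3). arXiv:1406.7684.

Bodirsky, M., Knäuer, S. & Rudolph, S. (2021). Datalog-expressibility for monadic and guarded second-order logic. In *Proc. of ICALP*. arXiv:2010.05677.

Calvanese, D., De Giacomo, G., Lenzerini, M. & Vardi, M.Y. (2000). View-based query processing and constraint satisfaction. In *Proc. of LICS*.

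Clark, A. (2015). The syntactic concept lattice: Another algebraic theory of the context-free languages? *Journal of Logic and Computation*, 25(5).

Colcombet, T. & Löding, C. (2010). Regular cost functions over finite trees. In *Proc. of LICS*.

Conway, J.H. (1971). *Regular Algebra and Finite Machines*. Chapman and Hall.

Cosmadakis, S.S., Gaifman, H., Kanellakis, P.C. & Vardi, M.Y. (1988). Decidable optimization problems for database logic programs. In *Proc. of STOC*, 477–490.

Courcelle, B. & Engelfriet, J. (2012). *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press.

Cropper, A. & Dumančić, S. (2022). Inductive logic programming at 30: A new introduction. *Journal of Artificial Intelligence Research*, 74:765–850.

Gaifman, H., Mairson, H., Sagiv, Y. & Vardi, M.Y. (1993). Undecidable optimization problems for database logic programs. *Journal of the ACM*, 40(3):683–713.

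Gold, E.M. (1967). Language identification in the limit. *Information and Control*, 10:447–474.

Hartmanis, J. (1967). Context-free languages and Turing machine computations. In *Proc. of Symposia in Applied Mathematics*, 19. American Mathematical Society.

Hashiguchi, K. (1991). Algorithms for determining the smallest number of nonterminals (states) sufficient for generating (accepting) a regular language. In *Proc. of ICALP*.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Stahl, I. (1993). Predicate invention in ILP – an overview. In *Proc. of ECML*, 313–322.

Stahl, I. (1995). The appropriateness of predicate invention as bias shift operation in ILP. *Machine Learning*, 20:95–117.
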